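# Estimation Noise Replaces Slater's Condition in Single-Loop Actor-Critic for Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-loop deep actor-critic (SLDAC) algorithm updates its policy by constrained stochastic successive convex approximation (CSSCA). Its convergence theorem concerns only limiting points that satisfy the Slater condition, and so excludes fully loaded systems and minimal budgets. We ask what the algorithm does on such problems. With exact estimates it cannot move, because the surrogate problem has a single feasible point. We show that its own estimation noise removes this obstruction, subject to a sharp condition on the step sizes. Let $\alpha_t=t^{-\kappa_1}$ be the averaging step size and let the policy step size $\beta_t$ decay as $t^{-\kappa_2}$. For a class of degenerate constraints and a linearized critic, the unmodified algorithm converges almost surely to stationary points if $\sum_t\beta_t\alpha_t^{1/4}=\infty$, even when no Lagrange multipliers exist. If the series converges, the algorithm freezes near a feasible initial point, however poor that point is. The entire step size region proposed for SLDAC lies on the freezing side.

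**Index Terms.** Constrained reinforcement learning, actor-critic, successive convex approximation, Slater condition.

## I. Introduction

### A. Background

The SLDAC algorithm of Wang, Liu and Lin [1] solves average-cost constrained Markov decision processes (CMDPs) from one trajectory. Each iteration performs one critic update, builds a quadratic surrogate of the objective and of each constraint, and moves toward the solution of the surrogate problem. Its guarantee applies to limiting points at which the surrogate constraints are strictly feasible.

This condition can fail at every feasible point. In a wireless system at full load, one user can exceed its throughput target only if another misses its own. The same failure occurs when a budget equals the smallest attainable cost. We therefore ask: *does SLDAC still optimize when the Slater condition fails?*

The answer depends on the noise. Suppose two constraints satisfy $J_2=-J_1$. Up to gradient errors, the sum of their surrogate constraints restricts the displacement $d$ by
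$$(\zeta_1+\zeta_2)\|d\|^2\le-(\hat J_1+\hat J_2).$$
With exact values the right side is zero. With estimated values it has a random sign and size $\sqrt{\alpha_t}$, so it repeatedly permits steps of length $\alpha_t^{1/4}$. The difficulty is to show that these steps add up to descent, although the intervening feasibility steps can be equally long and ignore the objective.

### B. Related Works

*Successive convex approximation.* CSSCA was introduced in [2]. It was applied to CMDPs in [3] and [1], and most recently in [4]. The convergence theorems of [1]–[3] assume the Slater condition. The quadratic surrogates resemble those of the deterministic moving balls method [5].

Without a constraint qualification, the ghost penalty analysis [6] guarantees a limiting point that is a Karush-Kuhn-Tucker (KKT) point, a Fritz John point, or an infeasible stationary point. This gives no information on our problems, where every feasible point is a Fritz John point. The extension to stochastic constraints [7] uses the extended Mangasarian–Fromovitz condition. In the noise-tolerant method of [8], noise is a perturbation that can destroy regularity.

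*Degenerate constraints.* Degeneracy is usually handled by changing the algorithm, through growing penalties [9] or vanishing relaxations [10]. Our separation of the constraints into two groups follows the constant rank condition of [11], but we also allow second-order degeneracy, under which multipliers need not exist.

*Motion driven by noise.* Slow motion along a manifold of equilibria is studied in [12] and, for stochastic gradient descent, in [13]. In [13] the drift is of second order in the noise and reduces a sharpness measure. Here it is of the order of the square root of the noise and reduces the objective itself. We also use the standard Poisson equation method [14] and an upcrossing argument as in [15].

### C. Contributions

- **Convergence without the Slater condition.** We prove that SLDAC reaches stationary points if $\kappa_2+\kappa_1/4\le1$. The proof covers Markovian sampling, observation reuse and a one-step critic. To our knowledge, this is the first stationarity guarantee for CSSCA at points where the Slater condition fails.
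- **A matching impossibility result.** If $\kappa_2+\kappa_1/4>1$, the trajectory has finite length. With a feasible initial point and a small initial step size, this length is arbitrarily small with high probability.

Sections II and III describe the problem and the algorithm. Section IV contains the results, and Section V applies them. The lemmas are proved in the appendices.

## II. Preliminaries

### A. Problem Formulation

In state $s_t$ the agent draws $a_t\sim\pi_\theta(\cdot|s_t)$, moves to $s_{t+1}$, and observes costs $C_{0,t},\dots,C_{I,t}$. The costs may be random, with a fixed conditional law given the transition. The constraint limits are absorbed into the costs. With $J_i(\theta)$ the long-run average of $C_{i,t}$, the problem is
$$\min_{\theta\in\Theta}J_0(\theta)\quad\text{s.t.}\quad J_i(\theta)\le0,\quad i=1,\dots,I.\tag{1}$$
Write $x=(s,a)$ and $\psi_\theta(x)=\nabla\log\pi_\theta(a|s)$, and let $Q_i^\theta$ be the differential Q function. The policy gradient theorem states that $\nabla J_i=\mathbb E_\theta[Q_i^\theta\psi_\theta]$, where $\mathbb E_\theta$ is the stationary expectation.

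### B. Tight Points

Fix a nonempty set $E\subseteq\{1,\dots,I\}$, and let $N$ contain the other constraints. Let $B(\theta)$ be the matrix with rows $\nabla J_i(\theta)^\top$, $i\in E$.

**Definition 1** *(Tight point).* A feasible $p\in\operatorname{int}\Theta$ is *tight* if it lies on a $C^2$ submanifold $M$ such that, near $p$:

- (T1) $J_i=0$ on $M$ for $i\in E$, and $B$ has constant rank on $M$.
- (T2) $B(p)^\top\mu=0$ for some $\mu$ with strictly positive entries.
- (T3) $\operatorname{dist}(\theta,M)^2\le C\max_{i\in E}J_i(\theta)$ for some constant $C$.
- (T4) Some $v\in T_pM$ satisfies $\nabla J_j(p)^\top v<0$ for all active $j\in N$.

Thus the constraints in $E$ confine the policy to $M$, and those in $N$ are ordinary inequalities on $M$. By (T2), the Slater condition of [1] fails at every tight point.

**Definition 2** *(Stationary point).* A tight point $p$ is *stationary* if $\nabla J_0(p)+\sum_j\lambda_j\nabla J_j(p)\perp T_pM$ for some $\lambda_j\ge0$, where the sum is over active $j\in N$.

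By (T4) and Gordan's theorem, $p$ is nonstationary exactly when some $v\in T_pM$ satisfies $\nabla J_j(p)^\top v<0$ for $j=0$ and for all active $j\in N$. Hence stationarity means that there is no feasible descent direction. If $\operatorname{rank}B(p)=\operatorname{codim}M$, it is equivalent to the KKT conditions.

Let $\Sigma(\theta)=\lim_n n^{-1}\operatorname{Cov}\sum_{t\le n}(C_{i,t})_{i\in E}$ under the fixed policy $\pi_\theta$. The *noise condition* at $p$ is
$$\mu\ge0,\quad\mu\ne0,\quad B(p)^\top\mu=0\quad\Longrightarrow\quad\mu^\top\Sigma(p)\mu>0.\tag{2}$$
It requires every combination of costs that certifies the degeneracy to fluctuate.

### C. Assumptions on the Problem Structure

**Assumption 1.**

1. $\Theta$ is compact and convex, the costs are bounded, and each $J_i$ is $C^3$ near $\Theta$.
2. The state chain is uniformly geometrically ergodic, with constants independent of $\theta$.
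3. $\psi_\theta(x)$ is bounded and Lipschitz in $\theta$, uniformly in $x$.
4. The critic is $f(\omega;x)=f_0(x)+\phi(x)^\top\omega$, with $f_0,\phi$ bounded and $\omega$ in a compact convex set $\Omega$.
5. The matrix $A_\theta=\mathbb E_\theta[\phi(x_t)(\phi(x_t)-\phi(x_{t+1}))^\top]$ satisfies $A_\theta+A_\theta^\top\succeq\varsigma I$ for some $\varsigma>0$. For all $i,\theta$, there is $\omega_i^*(\theta)\in\Omega$ such that $f(\omega_i^*(\theta);\cdot)-Q_i^\theta$ is constant.

Item 4 is the linearized network used in the analysis of [1]. Item 5 corresponds to Assumption 3 there, up to an additive constant in the Q function.

## III. SLDAC Algorithmic Framework

At iteration $t\ge1$ the agent acts with $\pi_{\theta_t}$. It also draws an auxiliary action $a'\sim\pi_{\theta_t}(\cdot|s_{t+1})$ and sets $x_t'=(s_{t+1},a')$. The observation $\varepsilon_t$ consists of $x_t$, $x_t'$ and the costs.

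### A. The Critic Module

With $\Pi_\Omega$ the projection onto $\Omega$,
$$\begin{aligned}
\omega_t^i&=\Pi_\Omega\Big(\omega_{t-1}^i-\eta_t\big[f(\omega_{t-1}^i;x_t)-C_{i,t}+\hat J_i^{t-1}-f(\omega_{t-1}^i;x_t')\big]\phi(x_t)\Big),\\
\bar\omega_t^i&=(1-\gamma_t)\bar\omega_{t-1}^i+\gamma_t\omega_t^i.
\end{aligned}$$

### B. The Actor Module

The last $T_t$ observations are reused, where $T_t\le t$ is nondecreasing and $O(\log t)$:
$$\begin{aligned}
\hat J_i^t&=(1-\alpha_t)\hat J_i^{t-1}+\frac{\alpha_t}{T_t}\sum_{t-T_t<l\le t}C_{i,l},\\
\hat g_i^t&=(1-\alpha_t)\hat g_i^{t-1}+\frac{\alpha_t}{T_t}\sum_{t-T_t<l\le t}f(\bar\omega_t^i;x_l)\psi_{\theta_t}(x_l).
\end{aligned}$$
These estimates are uniformly bounded. For fixed $\zeta_i>0$, the surrogates are
$$q_i(d)=\hat J_i^t+(\hat g_i^t)^\top d+\zeta_i\|d\|^2,\qquad d\in\Theta-\theta_t.$$
Let $y_t=\min_d\max_{i\ge1}q_i(d)$. If $y_t\le0$, then $d_t$ minimizes $q_0$ subject to $q_i\le0$ for $i\ge1$ (*objective update*). Otherwise $d_t$ minimizes $\max_{i\ge1}q_i$ (*feasible update*). Finally,
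$$\theta_{t+1}=\theta_t+\beta_td_t.$$
In both cases $q_i(d_t)\le y_t^+$ for $i\ge1$, where $y^+=\max\{y,0\}$.

## IV. Convergence Analysis

### A. Assumptions on Step Sizes

**Assumption 2.** For some $\beta_0\in(0,1]$ and $0<\kappa_1,\kappa_3,\kappa_4<\kappa_2<1$,
$$\alpha_t=t^{-\kappa_1},\quad\beta_t=\min\{\beta_0,t^{-\kappa_2}\},\quad\eta_t=t^{-\kappa_3},\quad\gamma_t=t^{-\kappa_4}.$$

Assumptions 1 and 2 hold throughout. The letters $c,C$ denote positive constants that may change from line to line.

### B. Accuracy of the Surrogate Functions

Consistency of the surrogates is not enough for our purpose, since the estimation error drives the motion. We must isolate its leading term. With true quantities evaluated at $\theta_t$, put
$$e_t^2=\max_{i\in E}|\hat J_i^t-J_i|+\max_{0\le i\le I}\big(|\hat J_i^t-J_i|^2+\|\hat g_i^t-\nabla J_i\|^2\big),$$
$$m_t=\|d_t\|^2+\max_{i\in E}|\nabla J_i^\top d_t|,\qquad m_t^*=\max_{k<t}\,(k/t)\,m_k.$$
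Appendix A defines a normalized noise vector $Z_t\in\mathbb R^E$. Let $D_t$ be $e_t^2$ with its first term replaced by $\max_{i\in E}|\hat J_i^t-J_i-\sqrt{\alpha_t}Z_{t,i}|$. Then $e_t^2\le D_t+\sqrt{\alpha_t}\|Z_t\|$.

**Lemma 1** *(Tracking).* Let $0<\kappa_0<\min\{\kappa_1,\kappa_3\}$. There are $\delta\in(0,1/2)$, a constant $C$, and a random time $\tau$ with $\mathbb P(\tau>n)\le C/n$, such that for $t\ge\tau$,
$$\|Z_t\|\le C\log t,\qquad D_t\le C\big(t^{-\kappa_0}+t^{-\delta}m_t^*\big).$$
The constants do not depend on $\beta_0$ or $\theta_1$.

**Lemma 2** *(Local law of the noise).* Let $n_t=\lceil t^{(\kappa_1+\kappa_2)/2}\rceil$. Almost surely, for $\varphi(z)=\|z\|$ and for every continuous $\varphi$ with compact support,
$$\frac1{n_t}\sum_{t\le k<t+n_t}\varphi(Z_k)-\int\varphi\,d\mathcal N\big(0,\Sigma(\theta_t)/2\big)\longrightarrow0.$$

### C. The Surrogate Problem near Tight Points

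Let $V_E=\max_{i\in E}J_i^+$ and $V_N=\max_{j\in N}J_j^+$, with $V_N=0$ if $N$ is empty. Let $\bar\theta$ be the point of $M$ nearest to $\theta$.

**Lemma 3** *(Local geometry).* Every tight point has a neighborhood on which the following hold, whatever the values of the estimates.

- (a) Each $v\in T_{\bar\theta}M$ with $\|v\|\le1$ has a *lift* $\tilde v$ such that $\|\tilde v-v\|\le C\sqrt{V_E}$ and $|\nabla J_i(\theta)^\top\tilde v|\le CV_E$ for $i\in E$.
- (b) $y_t^+\le(1-c)V_E+C(V_N^2+e_t^2)$.
- (c) $m_t\le C(V_E+V_N^2+e_t^2)$.

**Lemma 4** *(Confinement).* Every compact set of tight points has a neighborhood $\mathcal U$ and constants $K\geq1$, $n_0$ with the following properties. Put $W_t=(V_E+KV_N^2)(\theta_t)$. If $t\ge n_0$ and $\theta_t\in\mathcal U$, then
$$W_{t+1}\le(1-c\beta_t)W_t+C\beta_te_t^2.\tag{3}$$
Further, let $0<2\nu<\min\{\kappa_1/2,\kappa_3\}$, apply Lemma 1 with $\kappa_0\ge2\nu$, and let $n\ge n_0$. If $\tau\le n$ and $\theta_t\in\mathcal U$ for $n\le t\le t'$, then
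$$m_t+W_t\le At^{-2\nu}\qquad\text{for all }t\le t'.$$
The constant $A$ is deterministic and independent of $t'$. If $\theta_1$ is feasible, $A$ is also independent of $\beta_0$.

### D. Convergence of the Actor Module

Let $\mathcal L$ be the set of limiting points of $\{\theta_t\}$. Let $\mathcal E$ be the event that all of them are tight. Define the *slow clock*
$$S_t=\sum_{k<t}\beta_k\alpha_k^{1/4},$$
and let $\Theta^\circ(\cdot)$ be the piecewise linear curve with $\Theta^\circ(S_t)=\theta_t$.

**Lemma 5** *(Descent on the slow clock).* Suppose that $\kappa_3>\kappa_1/2$, that $\kappa_2+\kappa_1/4\le1$, and that (2) holds at all tight points. Almost surely on $\mathcal E$, we have $W_t=O(\sqrt{\alpha_t})$ and the following property.

If $t_j\to\infty$ and $\theta_{t_j}$ tends to a nonstationary point $p$, then there are $\bar\sigma,c>0$ such that a subsequence of $\Theta^\circ(S_{t_j}+\cdot)$ converges uniformly on $[0,\bar\sigma]$ to a curve $\vartheta$ in $\mathcal L$ with
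$$J_0(\vartheta(\sigma))\le J_0(p)-c\sigma.$$

**Theorem 1** *(Convergence without the Slater condition).* Suppose that $\kappa_3>\kappa_1/2$, that (2) holds at all tight points, and that
$$\kappa_2+\kappa_1/4\le1.$$
Then, almost surely on $\mathcal E$:

1. Every minimizer of $J_0$ over $\mathcal L$ is stationary.
2. If the values of $J_0$ at stationary points contain no interval, then $J_0(\theta_t)$ converges and every limiting point is stationary.

The hypothesis in part 2 is the usual Sard condition. It holds, for example, when the $J_i$ are real analytic.

*Proof.* Part 1 follows from Lemma 5, since $\vartheta$ lies in $\mathcal L$.

For part 2, suppose $J_0(\theta_t)$ does not converge. Choose $a<a'$ strictly between its lower and upper limits, with $a$ not a stationary value. There are times $t_j<t_j'$ tending to infinity such that
$$J_0(\theta_{t_j})\le a<J_0(\theta_t)\quad(t_j<t\le t_j'),\qquad J_0(\theta_{t_j'})\ge a'.$$
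Along a subsequence, $\theta_{t_j}\to p$ with $J_0(p)=a$, so $p$ is nonstationary. By Lemma 5, along a further subsequence the objective returns below $a$ before it reaches $a'$. This is a contradiction. Hence $J_0$ is constant on $\mathcal L$, and part 1 applies to every limiting point. ∎

**Theorem 2** *(Freezing).* Suppose that
$$\kappa_2+\min\{\kappa_1/4,\kappa_3/2\}>1.$$

1. Almost surely on $\mathcal E$, the trajectory has finite length.
2. Let $\theta_1=p$ be any tight point, and let $\epsilon>0$. For all sufficiently small $\beta_0$, with probability at least $1-\epsilon$, the trajectory has length less than $\epsilon$ and converges to a feasible point. If $p$ is nonstationary and $\epsilon$ is small, this limit is tight and nonstationary.

*Proof.* Choose $\nu$ with $1-\kappa_2<\nu<\min\{\kappa_1/4,\kappa_3/2\}$. On $\mathcal E$, Lemma 4 applied to $\mathcal L$ gives $\|d_t\|=O(t^{-\nu})$. This proves part 1.

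For part 2, apply Lemma 4 to $\{p\}$. Reduce $\epsilon$ so that the $\epsilon$-ball about $p$ lies in $\mathcal U$, and fix $n\ge n_0$ with $\mathbb P(\tau>n)\le\epsilon$. Since $A$ does not depend on $\beta_0$, dominated convergence gives
$$\sqrt A\sum_t\min\{\beta_0,t^{-\kappa_2}\}\,t^{-\nu}<\epsilon$$
for small $\beta_0$. On $\{\tau\le n\}$, induction shows that the iterates never leave the ball and that this sum bounds the length. The limit is feasible because $W_t\to0$. Tightness and nonstationarity are open properties relative to the feasible set. ∎

For $\kappa_3>\kappa_1/2$, the step size conditions of the two theorems are complementary. The threshold is therefore exact, and the critical line belongs to the convergent side.

The next result gives a condition under which $\mathcal E$ is certain. The *undesired set* of [1] consists of the infeasible stationary points of $F=\max_{i\ge1}J_i$ over $\Theta$.

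**Proposition 1.** If the undesired set is empty and every feasible point is tight, then $\mathbb P(\mathcal E)=1$ from any initial point.

*Proof.* Let $y(\theta)$ be the value of $y_t$ computed with exact estimates. It is continuous, and $y^+<F$ at infeasible points. Lemma 1 gives $e_t\to0$. Inequality (C1) of Appendix C then gives
$$F(\theta_{t+1})\le F(\theta_t)-\beta_t\big(F(\theta_t)-y(\theta_t)^+-o(1)\big).$$
By compactness, $F-y^+$ has a positive lower bound on each set $\{F\ge\epsilon\}$. Since $\sum\beta_t=\infty$ and the increments of $F$ vanish, $\limsup F(\theta_t)\le0$. ∎

## V. Applications

### A. Two Scheduling Examples

Consider one state and $\Theta=[-1,1]^2$. The action selects a user $u\in\{1,2\}$ and, independently, a mode $b\in\{-1,0,1\}$. User 1 has probability $1/(1+e^{-\theta^{(1)}})$, and mode $b$ has probability proportional to $e^{b\theta^{(2)}}$. The channel $G$ is an independent Bernoulli$(1/2)$ variable. The costs are
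$$C_0=b+\mathbf 1\{u=1\},\qquad C_k=r-G\,\mathbf 1\{u=k\}\quad(k=1,2),\qquad C_3=b^2-r'.$$
Indicator features for five of the six actions, with a large ball $\Omega$, satisfy Assumption 1. In both examples below, the direction $-\theta$ strictly reduces every violated constraint, so the undesired set is empty.

**Example 1** *(Full load).* Let $r=1/4$ and $r'=7/10$. Then $J_2=-J_1$, and the feasible set is the segment $\theta^{(1)}=0$, $\cosh\theta^{(2)}\le7/6$. All its points are tight with $E=\{1,2\}$. Condition (2) holds because $C_1+C_2=1/2-G$. The only stationary point is $(0,-\operatorname{arccosh}(7/6))$.

**Example 2** *(Minimal budget).* Let $r=1/5$ and $r'=2/3$. The feasible set is the segment $\theta^{(2)}=0$, $|\theta^{(1)}|\le\log(3/2)$. All its points are tight with $E=\{3\}$, and (2) holds because $b^2$ is random. There is no KKT point: on the segment, $J_0$ has a nonzero derivative in $\theta^{(2)}$, while every constraint has a zero one. The only stationary point is $(-\log(3/2),0)$.

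Let $\kappa_3>\kappa_1/2$. If $\kappa_2+\kappa_1/4\le1$, then in both examples $\theta_t$ converges almost surely to the optimum from any initial point. Otherwise, for small $\beta_0$, it remains near a feasible initial point with high probability.

### B. The Step Sizes of SLDAC

The region in [1, Sec. IV-A] requires, among other inequalities,
$$1>2\kappa_2-1>\kappa_1,\quad\kappa_4<0.43,\quad\kappa_1+\tfrac12(\kappa_4-\kappa_3)>1,\quad\kappa_1+\tfrac12(\kappa_3+\kappa_4)>1.215.$$
These imply $\kappa_1>0.89$, $\ 1-\kappa_2<(1-\kappa_1)/2$, and $2(1-\kappa_1)<\kappa_3<0.43$. Hence Theorem 2 applies throughout that region. This does not contradict [1], whose theorem excludes tight points.

The simulations of [1] instead use $(\kappa_1,\kappa_2)=(0.6,0.7)$, $(0.55,0.75)$ and $(0.6,0.8)$. All three pairs satisfy $\kappa_2+\kappa_1/4<1$. Their constant critic step size, however, lies outside Assumption 2.

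### C. The Noise Is Necessary

With exact estimates at a tight point, (T2) gives $\sum_{i\in E}\mu_iq_i(d)=\|d\|^2\sum_{i\in E}\mu_i\zeta_i$. Thus $d=0$ is the only feasible displacement, and the iterate never moves.

Noise that violates (2) is also insufficient. Suppose $I=2$, $C_{2,t}=-C_{1,t}$, $\zeta_1=\zeta_2$, $f_0=0$ and $\Omega=-\Omega$, and start the critics at zero. Then $d_t$ always minimizes $|\hat J_1^t+(\hat g_1^t)^\top d|+\zeta_1\|d\|^2$, so the trajectory does not depend on the objective at all. Adding independent, bounded, nondegenerate zero-mean noise to each observed constraint cost restores (2) without changing problem (1).

## VI. Conclusion

At tight points, noise in the constraint estimates lets SLDAC descend at speed $\beta_t\alpha_t^{1/4}$. The divergence of $\sum\beta_t\alpha_t^{1/4}$ separates convergence to stationary points from freezing. The results do not cover degenerate points outside Definition 1, or a critic with a persistent approximation error, such as a nonlinear network of fixed width. They extend to any critic for which Lemma 1 holds.

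## Appendix A: Proofs of Lemmas 1 and 2

Let $\mathcal F_k$ be the history just before $a_k$ is drawn.

**Weights.** Let $b_k$ be one of $\alpha_k$, $\gamma_k$, $\varsigma\eta_k/2$, and let $\kappa$ be its exponent. Put
$$w_k=b_k\prod_{k<j\le t}(1-b_j),\qquad\ell_t=\lceil t^\kappa\log^2t\rceil,\qquad\mathcal I_t=(t-\ell_t,t].$$
For large $t$, the weights increase on $\mathcal I_t$ and have total mass $1-O(t^{-2})$ there. All sums below are over $\mathcal I_t$.

**Markovian noise.** For a bounded function $h$ of an observation, let
$$u_{\theta,h}(s)=\sum_{l\ge0}\mathbb E\big[h(\varepsilon_l)-\mathbb E_\theta h\mid s_0=s\big]$$
under the fixed policy $\pi_\theta$. Ergodicity gives $\|u_{\theta,h}\|_\infty\le C\|h\|_\infty$. The transition kernel is Lipschitz in $\theta$, so the resolvent identity shows that $\mathbb E_\theta h$ and $u_{\theta,h}$ are $C\|h\|_\infty$-Lipschitz in $\theta$.

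Let $h_k$ be $\mathcal F_k$-measurable functions with $\|h_k\|_\infty\le H$ and $\|h_{k+1}-h_k\|_\infty\le H'$. Put $u_k=u_{\theta_k,h_k}$. Then
$$\xi_k=h_k(\varepsilon_k)-\mathbb E_{\theta_k}h_k+u_k(s_{k+1})-u_k(s_k)$$
is a martingale difference. Since $\beta_k\le Cb_t$ on $\mathcal I_t$, summation by parts gives
$$\sum w_k\big(h_k(\varepsilon_k)-\mathbb E_{\theta_k}h_k\big)=\sum w_k\xi_k+O(Hb_t+H').\tag{A1}$$
By Azuma's inequality, except with probability $O(t^{-3})$,
$$\Big|\sum w_k\xi_k\Big|\le CH\sqrt{b_t}\log t.\tag{A2}$$
We use (A2) for $O(\log t)$ sequences at each time. Let $\tau$ be twice the last time at which one of these bounds fails, plus a large constant. Then $\mathbb P(\tau>n)\le C/n$.

**Observation reuse.** For $b_k=\alpha_k$ and any bounded sequence $z_l$,
$$\sum w_k\Big(\frac1{T_k}\sum_{k-T_k<l\le k}z_l-z_k\Big)=O(\alpha_t\log^2t).\tag{A3}$$
Indeed, $T_k$ is constant on each of at most $T_t$ intervals. On each interval, shifting the index by at most $T_t$ changes the weighted sum by $O(T_t\alpha_t)$, because the weights are monotone.

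### Proof of Lemma 1

Choose $0<\delta<\min\{1/2,\ \kappa_3-\kappa_0,\ \kappa_2-\max(\kappa_1,\kappa_3,\kappa_4)\}$, and put $R_t=t^{-\kappa_0}+t^{-\delta}m_t^*$. Then $R_k\le4R_t$ for $t/2\le k\le t$. On each of the three windows,
$$\|\theta_k-\theta_t\|^2\le CR_t,\qquad|J_i(\theta_k)-J_i(\theta_t)|\le CR_t\quad(i\in E).\tag{A4}$$

*Values.* Take $b_k=\alpha_k$, let $h_k$ be the vector of costs in $E$, and define
$$Z_t=\alpha_t^{-1/2}\sum w_k\xi_k.$$
Then (A1)–(A4) give $\|Z_t\|\le C\log t$ and $|\hat J_i^t-J_i(\theta_t)-\sqrt{\alpha_t}Z_{t,i}|\le CR_t$ for $i\in E$. The same argument gives $|\hat J_i^t-J_i(\theta_t)|^2\le CR_t$ for all $i$.

*Critic.* Omit the index $i$. The vector $\omega^*(\theta)$ solves a linear system with matrix $A_\theta$ and Lipschitz data, so it is Lipschitz in $\theta$. Put $\chi_k=\omega_{k-1}-\omega^*(\theta_k)$.

Let $\Delta_k$ be the temporal-difference direction with $\hat J^{k-1}$ replaced by $J(\theta_k)$. As a function of the observation, it has stationary mean $A_{\theta_k}\chi_k$. Nonexpansiveness of $\Pi_\Omega$ and Young's inequality give
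$$\begin{aligned}
\|\chi_{k+1}\|^2\le{}&(1-\varsigma\eta_k/2)\|\chi_k\|^2-2\eta_k\chi_k^\top(\Delta_k-A_{\theta_k}\chi_k)\\
&+C\eta_k\big(\eta_k+|\hat J^{k-1}-J(\theta_k)|^2+(\beta_k/\eta_k)^2m_k\big).
\end{aligned}$$
For each radius $r=2^j/t\le C$, $j\ge0$, apply (A1) and (A2) to $h_k=\Pi_r(\chi_k)^\top\Delta_k$, where $\Pi_r$ projects onto the ball of radius $r$. Here $H=Cr$ and $H'=C\eta_t$. Take the smallest of these radii exceeding $\max_{\mathcal I_t}\|\chi_k\|$, so that $\Pi_r(\chi_k)=\chi_k$. Unrolling the recursion yields
$$\|\chi_{t+1}\|^2\le Cr\sqrt{\eta_t}\log t+CR_{t+1}\le t^{-\delta}\max_{k\in\mathcal I_t}\|\chi_k\|^2+CR_{t+1}.$$
Substitute this inequality into itself $\lceil1/\delta\rceil$ times. All indices stay in $[t/2,t+1]$ and $\chi$ is bounded, so $\|\chi_t\|^2\le CR_t$. Since $\omega_t-\omega_{t-1}=O(\eta_t)$, averaging and (A4) give $\|\bar\omega_t-\omega^*(\theta_t)\|^2\le CR_t$.

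*Gradients.* The function $h_l(x)=f(\omega^*(\theta_l);x)\psi_{\theta_l}(x)$ has stationary mean $\nabla J(\theta_l)$, because the score has mean zero. Replacing each $f(\bar\omega_k;x_l)\psi_{\theta_k}(x_l)$ by $h_l(x_l)$ changes $\hat g^t$ by $O(\sqrt{R_t})$. Now (A1)–(A4) give $\|\hat g^t-\nabla J(\theta_t)\|^2\le CR_t$. ∎

### Proof of Lemma 2

It suffices to treat one Lipschitz $\varphi$, since a countable family of these is uniformly dense among continuous functions with compact support.

The conditional covariance of $\xi_k$ is $\Gamma_{\theta_k}(s_k)$, where $\Gamma_\theta$ is bounded, is Lipschitz in $\theta$, and has stationary mean $\Sigma(\theta)$. The weights $w_k^2/\alpha_t$ are increasing, are at most $\alpha_t$, and have a sum tending to $1/2$. Thus (A1) and (A2) apply to them. Conditionally on $\mathcal F_{t-\ell_t+1}$, the predictable covariance of $Z_t$ is therefore $\Sigma(\theta_{t-\ell_t+1})/2+o(1)$ in probability, uniformly in the history.

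We use the martingale central limit theorem [16, Cor. 3.1]: if the increments of a martingale array vanish uniformly and its predictable covariance converges in probability to a constant matrix, then its sum converges in law to the centered Gaussian with that covariance. Our increments are $O(\sqrt{\alpha_t})$, and $Z_t$ is uniformly sub-Gaussian. Hence
$$\mathbb E[\varphi(Z_t)\mid\mathcal F_{t-\ell_t+1}]-\int\varphi\,d\mathcal N\big(0,\Sigma(\theta_{t-\ell_t+1})/2\big)\to0.$$
This convergence is uniform in the history. Otherwise one could select offending histories along which $\Sigma$ converges and apply the theorem to them.

Now put $Y_k=\varphi(Z_k)-\mathbb E[\varphi(Z_k)\mid\mathcal F_{k-\ell_k+1}]$. Split $[t,t+n_t)$ into residue classes modulo $\ell=\ell_{t+n_t}$. On each class, the $Y_k$ are martingale differences with bounded moments of every order. By Burkholder's inequality, their block average has $L^q$ norm at most $C_q\sqrt{\ell/n_t}$, which is bounded by a negative power of $t$. For large $q$, the Borel–Cantelli lemma shows that the average tends to zero. Finally, $\theta$ changes by $o(1)$ over the block, since $n_t\beta_t\to0$. ∎

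## Appendix B: Proof of Lemma 3

Omit the time index. Write $V=V_E(\theta)$, $z=\theta-\bar\theta$, $B=B(\bar\theta)$ and $H_i=\nabla^2J_i(\bar\theta)$. By (T3), $\|z\|^2\le CV$.

By constant rank, the pseudoinverse $B^\dagger$ is $C^1$ along $M$. Projecting the vector in (T2) onto $\ker B^\top$ gives a bounded $\mu$ with entries at least $c$ and $B^\top\mu=0$. Then $\sum_{i\in E}\mu_iJ_i(\theta)=O(\|z\|^2)$. Since each $J_i(\theta)\le V$, we obtain $|J_i(\theta)|\le CV$ for $i\in E$. Hence $Bz=O(V)$.

Decompose $z=z_1+z_2$, where $z_1=B^\dagger Bz=O(V)$ and $Bz_2=0$. For $i\in E$,
$$\begin{aligned}
J_i(\theta)&=\nabla J_i(\bar\theta)^\top z_1+\tfrac12z_2^\top H_iz_2+O(V^{3/2}),\\
\nabla J_i(\theta)&=\nabla J_i(\bar\theta)+H_iz_2+O(V).
\end{aligned}\tag{B1}$$

**(a)** Let $k=(z_2^\top H_iv)_{i\in E}$. Take any $\mu'\in\ker B^\top$. By constant rank, it extends to a differentiable section of $\ker B^\top$ along a curve in $M$ with velocity $v$. Differentiating $B^\top\mu'=0$ gives $\sum_i\mu_i'H_iv=-B^\top\dot\mu'$. Therefore $\mu'^\top k=-\dot\mu'^\top Bz_2=0$.

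Thus $k$ lies in the range of $B$. Put $\tilde v=v-B^\dagger k$. Since $Bv=0$ and $\|k\|\le C\sqrt V$, both claims follow from (B1).

**(b)** The estimates are bounded, so the claim is trivial unless $e$ is below a small constant. Put $h=-z_1-z_2/2$. Then $\|h\|\le C\sqrt V$, and (B1) gives
$$J_i(\theta)+\nabla J_i(\theta)^\top h=O(V^{3/2}),\qquad i\in E.$$
Normalize the vector in (T4), project it onto $T_{\bar\theta}M$, and let $\tilde v$ be its lift. If no constraint in $N$ is active at $p$, take $\tilde v=0$. Consider
$$d'=\epsilon h+r\tilde v,\qquad r=K_1(\epsilon\sqrt V+V_N+e).$$
For $j\in N$ active at $p$,
$$q_j(d')\le V_N+e+C\epsilon\sqrt V-cr+Cr^2.$$
This is nonpositive if $K_1$ is large and $r$ is small. The other constraints in $N$ are slack, and $\theta+d'\in\Theta$. For $i\in E$,
$$q_i(d')\le(1-\epsilon)V+C\epsilon V^{3/2}+CrV+C(e^2+r^2).$$
Fix $K_1$, then choose $\epsilon$ small, and then shrink the neighborhood and the bound on $e$. The right side becomes at most $(1-\epsilon/2)V+C(V_N^2+e^2)$, which proves (b).

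**(c)** Put $\rho^2=V+V_N^2+e^2$. For $i\in E$, we have $|\hat J_i|\le C\rho^2$ and, by (b), $q_i(d)\le C\rho^2$. Also $\|\sum_{i\in E}\mu_i\hat g_i\|\le C\rho$. Summing the surrogate inequalities with weights $\mu_i$ gives $c\|d\|^2\le C\rho^2+C\rho\|d\|$. Hence $\|d\|\le C\rho$.

Each $\hat g_i^\top d$ is at most $C\rho^2$, and their $\mu$-weighted sum is at least $-C\rho^2$. So each is $O(\rho^2)$. Replacing $\hat g_i$ by $\nabla J_i$ adds at most $e\|d\|\le C\rho^2$. ∎

## Appendix C: Proof of Lemma 4

For any $i\ge1$ and any $\theta_t\in\Theta$, the inequality $q_i(d_t)\le y_t^+$ gives
$$\nabla J_i^\top d_t\le y_t^+-\hat J_i^t-\zeta_i\|d_t\|^2/2+Ce_t^2.$$
For large $t$, the negative quadratic term absorbs the Taylor remainder. Thus
$$J_i(\theta_{t+1})\le J_i(\theta_t)+\beta_t\big(y_t^+-\hat J_i^t+Ce_t^2\big).\tag{C1}$$

Cover the compact set by finitely many neighborhoods from Lemma 3. Combining (C1) with Lemma 3(b), and using convexity of the square for the second line, we get
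$$\begin{aligned}
V_E(\theta_{t+1})&\le(1-c\beta_t)V_E+C_1\beta_t(V_N^2+e_t^2),\\
V_N(\theta_{t+1})^2&\le(1-\beta_t)V_N^2+C_2\beta_t(V_E^2+V_N^4+e_t^2).
\end{aligned}$$
Take $K=\max\{1,4C_1\}$. Shrink $\mathcal U$ until $KC_2V_E\le c/2$ and $C_2V_N^2\le1/4$. Adding the two inequalities proves (3).

For $0<r<1$, uniformly in $\beta_0$,
$$\sum_{k<t}\beta_kk^{-r}\prod_{k<j<t}(1-c\beta_j)\le Ct^{-r}.\tag{C2}$$
The terms with $k\ge t/2$ contribute at most $2^rt^{-r}/c$. For the other terms, the product is at most $Ce^{-c\beta_tt/2}$. If $\beta_t=\beta_0$, they contribute at most $C\beta_0t\,e^{-c\beta_0t/2}\,t^{-r}\le Ct^{-r}$. Otherwise they contribute at most $Cte^{-ct^{1-\kappa_2}/2}$.

Put $A_*=\max_{k\le t'}k^{2\nu}m_k$, so that $m_k^*\le A_*k^{-2\nu}$. For $n\le k\le t'$, Lemma 1 gives
$$e_k^2\le Ck^{-2\nu}+CA_*k^{-2\nu-\delta}.$$
For $k<n$, inequality (3) and Lemma 3(c) hold trivially with $e_k^2$ replaced by a constant. Unroll (3) using (C2), and then apply Lemma 3(c). This gives
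$$t^{2\nu}(m_t+W_t)\le C_n+CA_*t^{-\delta},\qquad t\le t'.$$
Here $C_n$ includes the term $\sup_tt^{2\nu}W_1\prod_{k<t}(1-c\beta_k)$. That term is finite, is the only one depending on $\beta_0$, and vanishes if $\theta_1$ is feasible.

Beyond a fixed time, $Ct^{-\delta}\le1/2$. Before that time, $t^{2\nu}m_t$ is bounded. Hence $A_*$ is bounded independently of $t'$, and the lemma follows. ∎

## Appendix D: Proof of Lemma 5

Fix a trajectory in $\mathcal E$ on which Lemmas 1 and 2 hold, and apply Lemma 4 to $\mathcal L$. Constants may now depend on the trajectory.

**Step 1: Size of the errors.** Choose $\kappa_0>\kappa_1/2$ in Lemma 1. Then choose $\nu$ with $2\nu<\kappa_1/2<2\nu+\delta$. Lemmas 4 and 1 give
$$D_t=o(\sqrt{\alpha_t}).\tag{D1}$$
In particular, the gradient errors and the value errors for constraints in $N$ are $o(\alpha_t^{1/4})$.

Partition time into consecutive blocks $[t,t+n_t)$. By Lemma 2, the block averages of $\|Z_k\|$ are bounded. Since $n_t\beta_t\to0$, summing (3) over a block gives
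$$W_{t+n_t}\le(1-cn_t\beta_t)W_t+Cn_t\beta_t\sqrt{\alpha_t}.$$
Within the block, $W$ exceeds $W_t$ by at most $o(\sqrt{\alpha_t})$. The relative change of $\alpha$ over the block is $O(n_t/t)=o(n_t\beta_t)$. Induction over blocks and Lemma 3(c) now give
$$W_t\le C\sqrt{\alpha_t},\qquad\|d_t\|^2\le C\sqrt{\alpha_t}\,(1+\|Z_t\|).\tag{D2}$$
Thus $d_t\to0$, and the restriction to $\Theta$ is eventually inactive.

**Step 2: Tangential motion.** Let $N_0$ consist of $0$ and the indices in $N$ active at $p$. Let $\mathsf P$ be the orthogonal projection onto $T_{\bar\theta}M$. Since $p$ is nonstationary, there are a unit vector $v_0$ and a neighborhood $\mathcal U'$ of $p$ on which
$$v_0^\top\mathsf P\nabla J_j\le-c\quad(j\in N_0),\qquad J_j\le-c\quad(j\in N\setminus N_0).$$
Consider large $t$ with $\theta_t\in\mathcal U'$. The Fritz John conditions for either update provide $\lambda_0,\dots,\lambda_I\ge0$ such that
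$$2\sum_i\lambda_i\zeta_i=1,\qquad d_t=-\sum_i\lambda_i\hat g_i^t.\tag{D3}$$
For $i\ge1$, we have $\lambda_i=0$ whenever $q_i(d_t)<0$. In a feasible update, $\lambda_0=0$.

Take the inner product of the second identity with the lift $\tilde v$ of a tangent unit vector $v$. By Lemma 3(a), (D1) and (D2), the constraints in $E$ contribute $o(\alpha_t^{1/4})$. Moreover, $(\tilde v-v)^\top d_t=o(\alpha_t^{1/4})$. With $\bar\lambda=\sum_{j\in N_0}\lambda_j$, it follows that
$$\mathsf Pd_t=-\sum_{j\in N_0}\lambda_j\mathsf P\nabla J_j(\theta_t)+o(\alpha_t^{1/4})+O(\alpha_t^{1/4}\bar\lambda).$$
The inner product with $v_0$ gives $\bar\lambda\le C(\|d_t\|+\alpha_t^{1/4})$. Therefore
$$\mathsf Pd_t=-\sum_{j\in N_0}\lambda_j\mathsf P\nabla J_j(\theta_t)+o(\alpha_t^{1/4}),\qquad\bar\lambda^2\le C\sqrt{\alpha_t}\,(1+\|Z_t\|).\tag{D4}$$

**Step 3: Favorable noise.** By (2) and Gordan's theorem, there are $h_0$ and $z_0\in\operatorname{range}\Sigma(p)$ with $B(p)h_0+z_0\le-\mathbf 1$. Shrink $\mathcal U'$ so that $(\hat g_i^t)^\top h_0+z_{0,i}\le-1/2$ for $i\in E$ and large $t$.

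Let $\tilde v_0$ be the lift of $\mathsf Pv_0$, and set
$$d'=R_1\alpha_t^{1/4}\tilde v_0+R_2\sqrt{\alpha_t}\,h_0.$$
Call $t$ *favorable* if $\|Z_t-R_2z_0\|\le1$. At a favorable time, (D1), (D2) and Lemma 3(a) give
$$\begin{aligned}
q_j(d')&\le\big(C-cR_1+o(1)\big)\alpha_t^{1/4},&&j\in N_0\setminus\{0\},\\
q_i(d')&\le\big(C+CR_1^2-R_2/2+o(1)\big)\sqrt{\alpha_t},&&i\in E.
\end{aligned}$$
Choose $R_1$ large, and then $R_2$ large. Then $q_i(d')\le-\sqrt{\alpha_t}$ for all $i\ge1$, so the algorithm performs an objective update.

By (D3), $d_t$ minimizes the convex function $\sum_i\lambda_iq_i$. Complementary slackness and (D2) therefore give
$$\sqrt{\alpha_t}\sum_{i\ge1}\lambda_i\le\lambda_0\big(q_0(d')-q_0(d_t)\big)\le C\lambda_0\alpha_t^{1/4}.$$
Together with the normalization in (D3), this shows that
$$\lambda_0\ge c\,\alpha_t^{1/4}\quad\text{at favorable times}.\tag{D5}$$

The law $\mathcal N(0,\Sigma(p)/2)$ gives positive mass to every ball centered at $R_2z_0$, and $\Sigma$ is continuous. Shrink $\mathcal U'$ once more, and apply Lemma 2 to a bump function supported in the favorable ball. At least a fixed positive fraction of the times in every late block spent in $\mathcal U'$ are favorable.

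**Step 4: Passage to the limit.** The hypothesis $\kappa_2+\kappa_1/4\le1$ gives $S_t\to\infty$. On the slow clock, the blocks have vanishing length, and the weights $\beta_k\alpha_k^{1/4}$ within a block have ratios tending to one.

The derivative of $\Theta^\circ$ is $d_t/\alpha_t^{1/4}$. By (D2) and Lemma 2, the shifted curves are bounded in $H^1[0,1]$. A subsequence converges uniformly, with weakly convergent derivatives, to a curve $\vartheta$ in $\mathcal L$ with $\vartheta(0)=p$. Choose $\bar\sigma$ so that $\vartheta([0,\bar\sigma])$ lies in the interior of $\mathcal U'$.

By (D4), the step functions $\lambda_j/\alpha_t^{1/4}$, $j\in N_0$, are bounded in $L^2[0,\bar\sigma]$. Pass to weak limits $\Lambda_j\ge0$. By (D5) and the frequency bound in Step 3, $\Lambda_0\ge c$ almost everywhere. The curve $\vartheta$ is feasible and hence lies in $M$. Thus (D4) yields
$$\dot\vartheta=-\sum_{j\in N_0}\Lambda_j\mathsf P\nabla J_j(\vartheta)\qquad\text{a.e.}\tag{D6}$$

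Let $j\in N_0\setminus\{0\}$. On the set where $J_j(\vartheta)<0$, the corresponding surrogate constraints are eventually slack, so $\Lambda_j=0$ almost everywhere. On the set where $J_j(\vartheta)=0$, the derivative of $J_j(\vartheta)$ vanishes almost everywhere. Taking the inner product of (D6) with $\dot\vartheta$, and then with $v_0$, gives
$$\|\dot\vartheta\|^2=-\Lambda_0\frac{d}{d\sigma}J_0(\vartheta),\qquad\|\dot\vartheta\|\ge c\Lambda_0.$$
Hence $\frac{d}{d\sigma}J_0(\vartheta)\le-c^2\Lambda_0$ almost everywhere. Since $\Lambda_0$ is bounded away from zero, integration proves the lemma. ∎
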